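\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bE}{\mathbf{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\begin{center}
{\LARGE\textbf{Optimal Programs and Shadow Prices\medskip}}

{\LARGE\textbf{of Information in Nonconvex Teams}}\bigskip\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\textbf{Abstract.} A team with a concave payoff has an optimal program, and its informational constraints can be relaxed by prices, whatever the agents observe. We ask which continuous payoffs have these two properties, and find that both are governed by one inequality, a randomized and non-anticipative form of midpoint concavity. For compact decision sets and any partial ordering of the agents, this inequality is equivalent to the absence of a duality gap under every information structure. If agents with successors have finitely many decisions, in particular if the team is static, it is also equivalent to the existence of an optimal program under every information structure. When, in addition, the ordering is a forest, it is equivalent to the existence of bounded Lagrange multipliers.\bigskip

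\textbf{Keywords} \ Team decision problems, Informational constraints, Existence of optimal programs, Lagrangian relaxation, Purification

\textbf{Mathematics Subject Classification -- MSC2020:} 93E20, 90C15, 90C26, 90C46
\end{quotation}

\section{Introduction}

\textbf{1. The role of concavity.} A team consists of agents who share a payoff but act on different information; see Marschak and Radner \cite{MR}. Evstigneev, Vanaei and Zhitlukhin \cite{EVZ} view a team as a stochastic program with partially ordered time. For concave payoffs they prove that the optimum is attained and that the informational constraints admit Lagrange multipliers, or shadow prices of information. This carries over to teams the theory of Rockafellar and Wets \cite{RW}; see also Pennanen and Perkki\"{o} \cite{PP}. A notable feature of the result is that nothing is assumed about the joint distribution of the observations.

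For a single decision maker acting in time, concavity is unnecessary. Dynamic programming gives existence (Evstigneev \cite{E76}), and nonlinear prices give strong duality (Rogers \cite{Rogers}, Brown, Smith and Sun \cite{BSS}). For general teams both properties can fail. This raises the question of exactly what a payoff must satisfy for them to hold.

\textbf{2. Earlier work.} Existence theorems for general nonconcave teams restrict the information. Typically, the joint law of the observations must be absolutely continuous with respect to a product measure; see Milgrom and Weber \cite{MW}, Gupta et al.\ \cite{GYBL} and the survey by Saldi and Y\"{u}ksel \cite{SY}. Without such a restriction, the set of attainable distributions need not be closed (Y\"{u}ksel and Saldi \cite{YS}). For supermodular payoffs one can use lattice arguments instead, as in Vives \cite{Vives}. The Lagrangian dual of a static team corresponds to the non-signalling relaxation, whose value may exceed the true one \cite{SY}.

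The closest results come from discrete optimization. A static team with finitely many states and decisions is a valued constraint satisfaction problem. Kolmogorov, Thapper and \v{Z}ivn\'{y} \cite{KTZ} proved that the basic linear relaxation of such problems is always exact if and only if the payoffs admit a \emph{binary symmetric fractional polymorphism}. Thapper and \v{Z}ivn\'{y} \cite{TZ} showed that the remaining cases are NP-hard. For infinite domains, sufficient conditions involving operations of arbitrarily many arguments are given in \cite{BMV,VZ}. All this work concerns finitely many variables, so that measurability and informational ordering play no part in it.

\textbf{3. The contribution.} We adapt the condition of \cite{KTZ} to partially ordered time. The resulting condition (M) has concavity, supermodularity and perfect recall as special cases. It characterizes strong duality on arbitrary probability spaces, for all orderings and all compact decision sets (Theorem 1). Under the hypotheses given in Section 2, it also characterizes the existence of optimal programs (Theorem 2) and of exact multipliers (Theorem 3). These hypotheses hold for every static team. There the two conclusions of \cite{EVZ}, attainment and prices, turn out to be equivalent to each other. Either one forces the team to have the same values as some concave team (Theorem 4).

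The main step is a purification argument. We first allow the agents to randomize jointly, subject to conveying no information. Among the optimal randomized programs we select one that maximizes an auxiliary functional. The symmetry in (M) forces the relevant value functions to be additive on the supports of this program. The correlation between the decisions is then irrelevant, and the randomization can be removed.

The theorems are stated in Section 2 and proved in Section 3. Section 4 contains consequences and examples. Standard facts (FA1)--(FA5) are listed in the Appendix.

\section{Model and results}

\textbf{1. The model.} Let $T$ be a finite set of agents with a partial ordering $\preccurlyeq$. If $s\prec t$, we call $s$ a \emph{predecessor} of $t$ and $t$ a \emph{successor} of $s$. The team is \emph{static} if no two distinct agents are comparable. Agent $t$ chooses a decision in a nonempty compact metric space $A_t$. Put
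\[
A=\prod_{t\in T}A_t,\qquad A^t=\prod_{s\preccurlyeq t}A_s,\qquad a^t=(a_s)_{s\preccurlyeq t}.
\]
All metrics are denoted by $d$, and on products we use the sum metric. The \emph{payoff} is a continuous function $f:\Theta\times A\to\mathbb{R}$, where $\Theta$ is a compact metric space. We write $\osc f=\max f-\min f$.

An \emph{information structure} $\cI$ consists of a probability space $(\Omega,\cF,P)$, a random element $\theta$ of $\Theta$, and $\sigma$-algebras $\cF_t\subseteq\cF$ such that $\cF_s\subseteq\cF_t$ whenever $s\prec t$. It is \emph{finite} if $\Omega$ is finite. We write $E_t=E(\,\cdot\mid\cF_t)$ and identify objects that agree almost surely (a.s.). A \emph{program} is a family $x=(x_t)$ of $\cF_t$-measurable maps $x_t:\Omega\to A_t$. The team maximizes
\[
F(x)=Ef(\theta,x).
\]
The supremum is denoted by $v(\cI)$, and a program attaining it is \emph{optimal}. Throughout, $T$ and $f$ are fixed while $\cI$ varies.

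\textbf{2. Prices of information.} A \emph{price system} is a family of bounded functions $q_t(\omega,a^t)$, measurable in $\omega$ and continuous in $a^t$, such that
\[
E_tq_t(\cdot,a^t)=0\qquad(t\in T,\ a^t\in A^t).
\]
The multipliers in \cite{EVZ} are linear in $a_t$. Here we allow nonlinear prices, as in \cite{BSS,Rogers}. Define
\begin{equation}
l(\omega,a)=f(\theta(\omega),a)+\sum_{t\in T}q_t(\omega,a^t),\qquad
v^*(\cI)=\inf_qE\max_{a\in A}l(\omega,a).\label{dual}
\end{equation}
For every program, $x^t$ is $\cF_t$-measurable, and approximation by simple functions gives $Eq_t(\omega,x^t)=0$. Hence $v(\cI)\le v^*(\cI)$. A strict inequality is a \emph{duality gap}.

\textbf{Definition.} A price system is a system of \emph{Lagrange multipliers} if some program $\bar x$ satisfies
\begin{equation}
l(\omega,\bar x(\omega))=\max_{a\in A}l(\omega,a)\quad\text{a.s.}\label{KT}
\end{equation}

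Taking expectations shows that multipliers exist if and only if $v(\cI)=v^*(\cI)$ and both values are attained. In that case (\ref{KT}) characterizes the optimal programs.

\textbf{3. The midpoint condition.} A \emph{midpoint rule} is a family $m$ of maps $m_t:A^t\times A^t\to A_t$ such that
\[
m_t(a^t,b^t)=m_t(b^t,a^t).
\]
Put $m(a,b)=(m_t(a^t,b^t))_{t\in T}$. Such a rule merges two plans into one. Each agent sees only the parts of the plans that concern itself and its predecessors, and is not told which plan is the first. In a \emph{random} midpoint rule, each value $m_t(a^t,b^t)$ is a random element on an auxiliary probability space, with expectation $\bE$.

\begin{itemize}
\item[(M)] There is a random midpoint rule such that, for all $\theta\in\Theta$ and $a,b\in A$,
\begin{equation}
\bE f(\theta,m(a,b))\ge\tfrac12\,[f(\theta,a)+f(\theta,b)].\label{M}
\end{equation}
\end{itemize}

We require neither $m(a,a)=a$ nor measurability in $(a,b)$. A concave payoff satisfies (M) with $m(a,b)=(a+b)/2$. Other examples are given in Section 4.

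\textbf{4. The main results.}

\textbf{Theorem 1.} \textit{The following are equivalent:}
\begin{itemize}
\item[(i)] \textit{condition} (M) \textit{holds;}
\item[(ii)] \textit{$v(\cI)=v^*(\cI)$ for every information structure;}
\item[(iii)] \textit{$v(\cI)=v^*(\cI)$ for every finite information structure.}
\end{itemize}

The next two theorems use the following hypotheses, both of which are vacuous for static teams.

\begin{itemize}
\item[(H1)] If $t$ has a successor, then $A_t$ is finite.
\item[(H2)] The ordering is a forest: the predecessors of each agent are linearly ordered.
\end{itemize}

\textbf{Theorem 2.} \textit{If an optimal program exists for every information structure, then} (M) \textit{holds. Conversely, under} (M) \textit{and} (H1) \textit{an optimal program exists for every information structure.}

\textbf{Theorem 3.} \textit{Assume} (H1) \textit{and} (H2). \textit{Lagrange multipliers exist for every information structure if and only if} (M) \textit{holds. They can then be chosen with $|q_t|\le c\osc f$, where $c$ depends only on $T$. For static teams one can take $c=2$.}

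\textbf{Remark.} Condition (M) may hold for an ordering weaker than the given one, and the theorems can then be applied with that ordering. For concave payoffs the trivial ordering will do, so (H1) and (H2) impose no restriction on them. We do not know whether these hypotheses can be dropped in general. The material constraints and non-integral functionals of \cite{EVZ} are not considered here.

\section{Proofs}

Fix a concave non-decreasing function $\varrho$ with $\varrho(0+)=0$ such that $|f(\theta,a)-f(\theta,b)|\le\varrho(d(a,b))$. By Jensen's inequality, a change of the decisions of mean size $\delta$ changes the expected payoff by at most $\varrho(\delta)$.

\textbf{1. Relaxed programs.} Let $\mathcal{Y}$ be the compact convex set of measurable maps $\lambda:\Omega\to\Prob(A)$ described in (FA1). Denote by $\lambda_t$ and $\lambda^t$ the marginals on $A_t$ and $A^t$, and put $F(\lambda)=E\int f(\theta,a)\lambda(da)$. We call $\lambda$ a \emph{relaxed program} if $\lambda^t$ is $\cF_t$-measurable for each $t$. It is \emph{pure on} $D\subseteq T$ if $\lambda_s$ is a.s.\ a point mass for all $s\in D$. Programs are the relaxed programs that are pure on $T$.

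\textbf{Lemma 1.} \textit{The relaxed programs form a compact set, on which the maximum of $F$ equals $v^*(\cI)$.}

\textit{Proof.} We claim that $\lambda\in\mathcal{Y}$ is a relaxed program if and only if
\begin{equation}
E\int\sum_tq_t(\omega,a^t)\,\lambda(da)=0\quad\text{for all price systems }q.\label{orth}
\end{equation}
Using partitions of unity, one can approximate $q_t$, boundedly and uniformly in $a^t$ for each $\omega$, by finite sums $\sum_jq_t(\omega,a^t_j)\varphi_j(a^t)$. This gives (\ref{orth}) for relaxed programs. Conversely, let $\varphi\in C(A^t)$ and $\zeta=\int\varphi\,d\lambda^t$. Applying (\ref{orth}) to the single price $(\zeta-E_t\zeta)\varphi(a^t)$ gives $\zeta=E_t\zeta$. Since $C(A^t)$ is separable, $\lambda^t$ is $\cF_t$-measurable.

Compactness follows from (\ref{orth}). By measurable selection \cite[Theorem 18.19]{AB}, we have $E\max_al=\max_{\lambda\in\mathcal{Y}}E\int l\,d\lambda$. Now exchange the maximum and the infimum over $q$ by (FA2). The inner infimum is $F(\lambda)$ for relaxed programs and $-\infty$ otherwise.\hfill$\square$

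\textbf{2. Sufficiency of (M).} The central statement is the following.

\textbf{Proposition 1.} \textit{Assume} (M). \textit{Let $D,U\subseteq T$ be disjoint sets such that all predecessors of agents in $D\cup U$ belong to $D$. Suppose that $\cF_s$ is finite for $s\in D$. Let $\Lambda$ be the set of relaxed programs that are pure on $D$. Then $F$ attains its maximum on $\Lambda$ at a relaxed program that is pure on $D\cup U$.}

Let us first deduce from it the implication (i)$\Rightarrow$(ii) of Theorem 1 and the converse part of Theorem 2. Start with $D=\emptyset$ and a relaxed program with payoff $v^*(\cI)$. Go through the agents that have successors, in an order compatible with $\prec$.

At agent $t$, Proposition 1 with $U=\{t\}$ gives a relaxed program with no smaller payoff that is pure on $D\cup\{t\}$. Let $x_t$ be the decision of $t$ in it. If $A_t$ is infinite, compose $x_t$ with a finite-valued Borel map close to the identity, at an arbitrarily small loss. Then replace $\cF_t$ by the finite $\sigma$-algebra generated by $x_t$ and the $\cF_s$, $s\prec t$, and add $t$ to $D$. We still have an information structure and a relaxed program for it.

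Finally, apply Proposition 1 with $U$ the set of all agents without successors. The result is a program. It is a program for $\cI$ as well, because the $\sigma$-algebras have only been reduced. Its payoff is at least $v^*(\cI)$ minus the rounding losses, so $v(\cI)=v^*(\cI)$. Under (H1) no rounding takes place, and the program is optimal.

The proof of Proposition 1 occupies the next three steps.

\textbf{3. Selection of a maximizer.} Let $Z$ be the set of families $z=(z_s)_{s\in D}$ of $\cF_s$-measurable decisions. It is a finite product of the spaces $A_s$. It embeds continuously, hence homeomorphically, in the space (FA1) built on $\prod_{s\in D}A_s$. Therefore $\Lambda$ is compact, and the decisions $z(\lambda)\in Z$ of the agents in $D$ depend continuously on $\lambda\in\Lambda$.

A \emph{block} of $t\in U$ is an atom of positive probability of the finite $\sigma$-algebra $\bigvee_{s\prec t}\cF_s$. If $t$ has no predecessors, its only block is $\Omega$. For $z\in Z$, a block $B$ of $t$, and $y,y'\in A_t$, put
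\[
m(z)=(m_s(z^s,z^s))_{s\in D}\in Z,\qquad
m_{t,B}(z;y,y')=m_t((b,y),(b,y')),
\]
where $b$ is the value of $(z_s)_{s\prec t}$ on $B$.

Consider a finite list $(t_1,B_1),\dots,(t_r,B_r)$, with repetitions allowed, in which $t_i\in U$ and $B_i$ is a block of $t_i$. A continuous function $h$ on $Z\times\prod_iA_{t_i}$ is called a \emph{test} for this list if
\begin{equation}
\bE\,h\bigl(m(z),(m_{t_i,B_i}(z;y_i,y_i'))_{i\le r}\bigr)\ge\tfrac12\,[h(z,y)+h(z,y')]\label{test}
\end{equation}
for all $z,y,y'$. We call a function on a product set \emph{additive} if it is a sum of functions of single coordinates.

\textbf{Lemma 2.} \textit{There are a maximizer $\lambda$ of $F$ on $\Lambda$ and a null set $N$ with the following property. For every test $h$ and all $\omega_i\in B_i\setminus N$, the function $h(z(\lambda),\cdot)$ is additive on $\prod_i\supp\lambda_{t_i}(\omega_i)$.}

\textit{Proof.} Let $h^*(z,y,y')$ be the largest value of the right-hand side of (\ref{test}) that can be obtained by exchanging $y_i$ and $y_i'$ for some set of indices $i$. Since $m$ is symmetric, these exchanges do not affect the left-hand side. Hence (\ref{test}) holds with $h^*(z,y,y')$ on the right.

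For $\lambda\in\Lambda$, put
\[
\nu_i=E(\lambda_{t_i}\mid B_i),\qquad\pi_i=E(\lambda_{t_i}\otimes\lambda_{t_i}\mid B_i).
\]
The measure $\pi_i$ is symmetric, with both marginals equal to $\nu_i$. Writing $z=z(\lambda)$, define
\begin{align*}
\Phi_h(\lambda)&=\int h(z,y)\prod_i\nu_i(dy_i),\\
\Delta_h(\lambda)&=\int\Bigl(h^*(z,y,y')-\tfrac12[h(z,y)+h(z,y')]\Bigr)\prod_i\pi_i(dy_i,dy_i').
\end{align*}
Then $\Phi_h$ is continuous on $\Lambda$, and $0\le\Delta_h\le2\|h\|$ in the supremum norm. There are countably many lists, so there is a sequence of tests $h_j$ containing a uniformly dense set of tests for each list. Put
\[
\Phi=\sum_j\frac{2^{-j}\Phi_{h_j}}{1+\|h_j\|},\qquad
\Delta=\sum_j\frac{2^{-j}\Delta_{h_j}}{1+\|h_j\|}.
\]
Choose $\lambda$ to maximize $\Phi$ among the maximizers of $F$ on $\Lambda$. We show that $\Delta(\lambda)=0$.

To each coordinate outside $D$ apply a finite-valued Borel map that moves points by at most $1/k$. The image $\lambda^{[k]}$ of $\lambda$ belongs to $\Lambda$ and is carried by a fixed finite subset of $A$. Since $\lambda^{[k]}(\omega)\to\lambda(\omega)$ weakly, the values of $F,\Phi,\Delta$ at $\lambda^{[k]}$ tend to their values at $\lambda$.

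For a realization of $m$, let $m\lambda^{[k]}(\omega)$ be the law of $m(a,a')$, where $a,a'$ are independent with law $\lambda^{[k]}(\omega)$. Only finitely many values of $m$ occur here, so there is no difficulty with measurability. The marginal of $m\lambda^{[k]}$ on $A^t$ is a function of the marginal of $\lambda^{[k]}$ on $A^t$. Thus $m\lambda^{[k]}\in\Lambda$, and its decisions on $D$ are $m(z)$. Its measure $\nu_i$ is the image, under $m_{t_i,B_i}(z;\cdot,\cdot)$, of the measure $\pi_i$ of $\lambda^{[k]}$. Integrating (\ref{M}) and the strengthened form of (\ref{test}), we get
\[
\bE F(m\lambda^{[k]})\ge F(\lambda^{[k]}),\qquad
\bE\Phi(m\lambda^{[k]})\ge\Phi(\lambda^{[k]})+\Delta(\lambda^{[k]}).
\]
Letting $k\to\infty$ gives, for every $\varepsilon>0$,
\[
\max_\Lambda\,(F+\varepsilon\Phi)\ge F(\lambda)+\varepsilon\,[\Phi(\lambda)+\Delta(\lambda)].
\]
Let $\gamma_\varepsilon$ attain this maximum. Since $F(\gamma_\varepsilon)\le F(\lambda)$, we have $\Phi(\gamma_\varepsilon)\ge\Phi(\lambda)+\Delta(\lambda)$. Since $\Phi$ is bounded, $F(\gamma_\varepsilon)\to F(\lambda)$ as $\varepsilon\to0$. A cluster point of $\gamma_\varepsilon$ is therefore a maximizer of $F$ at which $\Phi\ge\Phi(\lambda)+\Delta(\lambda)$. By the choice of $\lambda$, this forces $\Delta(\lambda)=0$.

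By density, $\Delta_h(\lambda)=0$ for every test $h$. The integrand in $\Delta_h$ is continuous and non-negative, so it vanishes on $\prod_i\supp\pi_i$. This set is invariant under exchanges. It follows that on this set no exchange alters $h(z,y)+h(z,y')$. In particular,
\begin{equation}
h(z,y_i,y_{-i})-h(z,y_i',y_{-i})=h(z,y_i,y'_{-i})-h(z,y_i',y'_{-i}),\label{mixed}
\end{equation}
where $y_{-i}$ denotes the remaining coordinates.

For almost every $\omega\in B_i$, the set $Y=\supp\lambda_{t_i}(\omega)$ satisfies $Y\times Y\subseteq\supp\pi_i$. The exceptional set depends only on $(t_i,B_i)$. Let $N$ be the union of these finitely many null sets. On the product set in the statement, (\ref{mixed}) says that the increments of $h(z,\cdot)$ in each coordinate do not depend on the other coordinates. This is additivity.\hfill$\square$

\textbf{4. Value functions are tests.} Fix $\lambda$ as in Lemma 2, and an integer $n$. Let $\cI'$ be the information structure on $\Omega\times A^n$ with probability
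\[
P'(d\omega,da_1,\dots,da_n)=P(d\omega)\,\lambda(\omega,da_1)\cdots\lambda(\omega,da_n)
\]
and the same $\theta$. An agent $s\in D$ observes $\cF_s$. Any other agent $t$ observes $\cF_t$ and $a_1^t,\dots,a_n^t$. We shall use two properties of $\cI'$.

\begin{itemize}
\item[(a)] Each sample $a_j$ is a program for $\cI'$ with payoff $F(\lambda)$.
\item[(b)] If $x$ is a program for $\cI'$, its conditional law given $\omega$ is a relaxed program for $\cI$ with the same payoff.
\end{itemize}

The first is immediate. For the second, the conditional law of $x^t$ is obtained by integration against $(\lambda^t)^{\otimes n}$, which is $\cF_t$-measurable.

For each $t\in U$ take a finite partition, observable by $t$ in $\cI'$, that refines the blocks of $t$. Let $C_1,\dots,C_r$ be all the cells of these partitions, where $C_i$ belongs to agent $t_i$ and lies in the block $B_i$. Define $h(z,y)$ as the supremum of the payoff over the programs for $\cI'$ in which the agents in $D$ use $z$ and agent $t_i$ chooses $y_i$ on $C_i$. The function $h$ is continuous, and
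\begin{equation}
|h(z,y)-h(z,y')|\le\varrho\Bigl(\sum_iP'(C_i)\,d(y_i,y_i')\Bigr).\label{hmod}
\end{equation}

It is also a test. Indeed, take finite-valued programs $x,x'$ that nearly attain $h(z,y)$ and $h(z,y')$. For each realization of $m$, the map $m(x,x')$ is a program, because $t$ observes $x^t$ and $(x')^t$. Its decisions on $D\cup U$ are the arguments of $h$ on the left of (\ref{test}). By (\ref{M}), its payoff, averaged over $m$, is at least the mean of the payoffs of $x$ and $x'$. This gives (\ref{test}).

\textbf{5. Removal of the randomization.} From now on $z=z(\lambda)$. Given $\cF_t$-measurable decisions $x_U=(x_t)_{t\in U}$, let $R(x_U)$ be the maximum of $F$ over the relaxed programs with pure decisions $z$ on $D$ and $x_U$ on $U$. These form a nonempty compact subset of $\Lambda$, so the maximum exists and $R(x_U)\le F(\lambda)$. Replacing $x_U$ by $x_U'$ in a relaxed program gives a relaxed program, whence
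\begin{equation}
|R(x_U)-R(x_U')|\le\varrho(Ed(x_U,x_U')).\label{Rmod}
\end{equation}

By (FA3), for $t\in U$ there is a map $\xi_t(\omega,u)$, measurable with respect to $\cF_t\otimes\mathcal{B}[0,1]$, whose law under Lebesgue measure $du$ is $\lambda_t(\omega)$. It suffices to prove
\begin{equation}
\int_0^1R(\xi(\cdot,u))\,du\ge F(\lambda),\label{goal}
\end{equation}
since then $R(\xi(\cdot,u))=F(\lambda)$ for almost every $u$.

Fix $\delta>0$ and put $\eta=\varrho(3|U|\delta)$. The map $\omega\mapsto\xi_t(\omega,\cdot)$ is $\cF_t$-measurable with values in the space of measurable maps $[0,1]\to A_t$, which is bounded and separable in the mean distance. Hence there are a finite $\cF_t$-partition refining the blocks of $t$, and a point $\omega_K\in K\setminus N$ in each of its cells $K$, such that
\begin{equation}
E\int_0^1d(\xi_t,\xi_t')\,du<\delta,\qquad\text{where }\ \xi_t'(\omega,u)=\xi_t(\omega_K,u)\ \text{ for }\omega\in K.\label{xi}
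\end{equation}

Let $\kappa_t:A_t\to A_t$ be a finite-valued Borel map that moves points by at most $\delta$. In step 4, give agent $t$ the partition that records $K$ and the rounded samples $\alpha_j=\kappa_t(a_{j,t})$, $j\le n$. For its cell $C_i$ with data $(K,\alpha_1,\dots,\alpha_n)$, put
\[
y_i^{(j)}=\alpha_j,\qquad e_i=\frac1n\sum_{j=1}^n\delta_{\alpha_j},\qquad
\mu_i=\lambda_t(\omega_K),\qquad y_i(u)=\xi_t(\omega_K,u).
\]
By (a), we have $h(z,y^{(j)})\ge F(\lambda)-\eta$ for every $j$.

Let $W$ be the Kantorovich distance of (FA4). Choose $n$ so large that, for each $t\in U$, the mean $W$-distance between $\lambda_t$ and the empirical law of $a_{1,t},\dots,a_{n,t}$ is less than $\delta$. Together with (\ref{xi}) and the choice of $\kappa_t$, this yields
\[
\sum_iP'(C_i)\,W(e_i,\mu_i)\le3|U|\delta.
\]

If $J$ is uniform on $\{1,\dots,n\}$, the random vector $y^{(J)}$ has marginals $e_i$. By (FA4) it can be coupled with a vector $\tilde y$ with marginals $\mu_i$ so that the mean distance in coordinate $i$ is $W(e_i,\mu_i)$. By (\ref{hmod}), the mean of $h(z,\tilde y)$ is at least $F(\lambda)-2\eta$.

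By Lemma 2, $h(z,\cdot)$ is additive on $\prod_i\supp\mu_i$. Its mean is therefore the same for all random vectors with marginals $\mu_i$, and $y(u)$ is one of them. Thus
\[
\int_0^1h(z,y(u))\,du\ge F(\lambda)-2\eta.
\]
The decisions prescribed by $y(u)$ are $\xi'(\cdot,u)$, which do not depend on the samples. So (b) gives $h(z,y(u))\le R(\xi'(\cdot,u))$. By (\ref{Rmod}) and (\ref{xi}), the integral in (\ref{goal}) is at least $F(\lambda)-3\eta$. Letting $\delta\to0$ proves (\ref{goal}), and with it Proposition 1.\hfill$\square$

\textbf{6. A duality gap when (M) fails.} Suppose that (M) does not hold. We claim that there is a finitely supported probability $p$ on $\Theta\times A\times A$ such that every non-random midpoint rule satisfies
\begin{equation}
\int f(\theta,m(a,b))\,dp<\tfrac12\int[f(\theta,a)+f(\theta,b)]\,dp.\label{fail}
\end{equation}
The midpoint rules form a compact Hausdorff space under pointwise convergence. If there were no such $p$, then (FA2) would give, for each finite set of triples $(\theta,a,b)$, a Radon probability on this space satisfying (\ref{M}) at those triples. Each of these inequalities defines a closed subset of the weak$^*$ compact set of Radon probabilities. Some probability would then satisfy all of them, and (M) would hold.

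We may assume that $p$ is invariant under $\sigma(\theta,a,b)=(\theta,b,a)$. Let $\Omega_0=\supp p$. Denote by $\cI_0$ the structure on $\Omega_0$ in which $t$ observes the unordered pair $\{a^t,b^t\}$. Its programs are the restrictions of midpoint rules, and $\frac12(\delta_a+\delta_b)$ is a relaxed program. In a finite structure the optimum is attained, so (\ref{fail}) and Lemma 1 give $v(\cI_0)<v^*(\cI_0)$. This proves (iii)$\Rightarrow$(i). Since (ii)$\Rightarrow$(iii) is trivial, Theorem 1 follows.\hfill$\square$

\textbf{7. Non-existence when (M) fails.} Consider the information structures on $(\Omega_0,p)$ with the following two properties: $\sigma$ permutes the cells of each agent's partition, and no optimal program is $\sigma$-invariant. One of them is the structure $\cI_1$ in which $t$ observes the ordered pair $(a^t,b^t)$. Indeed, its invariant programs are the programs of $\cI_0$, and by (\ref{fail}) they are all worse than the program $x=a$.

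Choose such a structure with the smallest total number of cells. Some cell is moved by $\sigma$, for otherwise all programs would be invariant. Let $t$ be minimal among the agents having a cell $C$ with $\sigma C\ne C$. For $s\prec t$, the cell $C_s$ of $s$ containing $C$ is fixed by $\sigma$, so it also contains $\sigma C$. Merging $C$ and $\sigma C$ therefore gives an information structure whose cells are still permuted by $\sigma$. By minimality, it has an invariant optimal program. That program is available, but not optimal, before the merger. Hence the merger strictly lowers the value.

Let $g(b,y,y')$ be the largest payoff before the merger when each $s\prec t$ chooses $b_s$ on $C_s$, and $t$ chooses $y$ on $C$ and $y'$ on $\sigma C$. Then $g$ is continuous, and
\begin{equation}
g(b,y,y')=g(b,y',y),\qquad\max g>\max_{b,y}g(b,y,y).\label{g}
\end{equation}

Now let $(\zeta,\zeta')$ be a pair of random elements of a measurable space $V$, independent of $\omega_0\in\Omega_0$. Define a new structure by the following observations.

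\begin{itemize}
\item Agent $t$ sees only a point of $V$ when $\omega_0\in C\cup\sigma C$. This point is $\zeta$ on $C$ and $\zeta'$ on $\sigma C$.
\item An agent $s\prec t$ sees only a fixed symbol when $\omega_0\in C_s$.
\item In every other case, an agent sees its own cell in $\Omega_0$ and the pair $(\zeta,\zeta')$.
\end{itemize}

Each agent's observation determines those of its predecessors, so this is an information structure. A program specifies a vector $b$ and a measurable map $y:V\to A_t$. Its conditional payoff given $(\zeta,\zeta')$ is at most
\begin{equation}
g(b,y(\zeta),y(\zeta')).\label{glue}
\end{equation}
If $y$ is finite-valued, the remaining decisions can be chosen so as to attain this bound.

We finish with the classical fact that an infinite binary sequence has no measurable parity. Related ergodic obstructions to Bayesian equilibria appear in Simon \cite{Simon} and Hellman \cite{Hellman}. Let $\zeta$ be uniform on $V=\{0,1\}^{\mathbb{N}}$, and let $\tau_k$ change the $k$th digit. Put $\zeta'=\tau_k\zeta$, where $k\ge1$ is drawn independently with probability $2^{-k}$.

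Let $(b^*,y_0,y_1)$ maximize $g$. Use $b^*$, and choose $y_0$ or $y_1$ according to the parity of the first $n$ digits. By symmetry, (\ref{glue}) equals $\max g$ whenever $k\le n$. Thus the value of the structure is $\max g$.

An optimal program would have to satisfy $g(b,y(\zeta),y(\tau_k\zeta))=\max g$ a.s.\ for every $k$. But $y(\tau_k\zeta)\to y(\zeta)$ in probability, because $y$ is a limit in probability of functions of finitely many digits and each $\tau_k$ preserves the measure. So $g(b,y(\zeta),y(\zeta))=\max g$ a.s., contrary to (\ref{g}). This completes the proof of Theorem 2.\hfill$\square$

\textbf{8. Proof of Theorem 3.} In view of Theorems 1 and 2, it remains to show that the infimum in (\ref{dual}) is attained at prices with the stated bound. Define, starting from the agents without successors,
\[
c_t=2\osc f+4\sum_{s\succ t}c_s.
\]
We modify an arbitrary price system, without increasing $E\max_al$, so that $|q_t|\le c_t$. The agents are treated one at a time, each after all its successors.

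At agent $t$, let $M(\omega)=\max_al(\omega,a)$ for the current prices, and put
\[
G(\omega,a^t)=M(\omega)-\max\{l(\omega,b)-q_t(\omega,b^t):\ b\in A,\ b^t=a^t\}.
\]
Then $G\ge q_t$, so $E_tG\ge0$, where the conditional expectation is taken in $C(A^t)$. Replace $q_t$ by $G-E_tG$. This is a price not exceeding $G$, so we still have $l\le M$.

Next, fix $a_t^0\in A_t$, and let $r$ be the new $q_t$ evaluated at $a_t=a_t^0$. Subtract $r$ from $q_t$. If $t$ has predecessors, then by (H2) there is a greatest one, $s$. The function $r$ depends only on $(\omega,a^s)$ and satisfies $E_sr=0$, so we add it to $q_s$, leaving $l$ unchanged. If $t$ has no predecessors, then $r$ depends only on $\omega$ and has mean zero, so discarding it leaves $E\max_al$ unchanged. The price $q_t$ is not altered at later steps.

The only terms of $l-q_t$ that involve $a_t$ are $f$ and the prices of the successors of $t$. Hence the oscillation of $G$ in $a_t$ is at most $\osc f+2\sum_{s\succ t}c_s$, and so is that of $E_tG$. This gives $|q_t|\le c_t$. If $t$ has no successors, the same reasoning shows that $q_t$ has modulus of continuity $2\varrho$ in $a_t$. By (H1), all the other decision arguments of the prices range over finite sets. Thus each $q_t(\omega,\cdot)$ lies in a fixed compact convex subset of $C(A^t)$.

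Take a minimizing sequence of price systems of this form. By (FA5), convex combinations of its tails converge a.s.\ in the uniform norm. The limit is a price system with the same bounds. It attains the infimum, by the convexity of $E\max_al$ in $q$ and bounded convergence.\hfill$\square$

\section{Corollaries and applications}

\textbf{1. Static teams.} By a \emph{concave team} we mean one with the same $T$ and $\Theta$, whose decision sets are compact convex metrizable subsets of locally convex spaces, and whose payoff is continuous and concave in the decisions.

\textbf{Theorem 4.} \textit{For a static team the following are equivalent:}
\begin{itemize}
\item[(i)] \textit{condition} (M) \textit{holds;}
\item[(ii)] \textit{an optimal program exists for every information structure;}
\item[(iii)] \textit{Lagrange multipliers exist for every information structure;}
\item[(iv)] \textit{some concave team has the same value as the given one under every information structure.}
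\end{itemize}

\textit{Proof.} The first three are equivalent by Theorems 2 and 3. For $\mu_t\in\Prob(A_t)$, let $\hat f(\theta,\mu)$ be the maximum of $\int f(\theta,a)\lambda(da)$ over the measures $\lambda$ with marginals $\mu_t$. This function is concave in $\mu$, and it is continuous by (FA4). By measurable selection and Lemma 1, the team with payoff $\hat f$ has value $v^*(\cI)$. So (i) implies (iv), by Theorem 1.

If (M) fails, steps 6 and 7 give $v(\cI_0)<v(\cI_1)$. A concave team has equal values under these two structures, because a program $x$ for $\cI_1$ can be replaced by $(x+x\circ\sigma)/2$. Hence (iv) fails.\hfill$\square$

\textbf{2. Examples.} Suppose that the $A_t$ are lattices and $f$ is supermodular in $a$. Then (M) holds, with $m(a,b)$ equal to $a\vee b$ or $a\wedge b$ according to a fair coin.

If $T$ is linearly ordered, every payoff satisfies (M). Order each $A_t$ linearly, and let the coin select the lexicographically larger or smaller of $a$ and $b$. The $t$th coordinate of the result depends only on $a^t$ and $b^t$.

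No other ordering has this property. Give two incomparable agents $s,t$ the decisions $\pm1$, give all the others a single decision, and let $f=\theta a_sa_t$ with $\theta=\pm1$. Apply (\ref{M}) to $a=(1,\theta)$ and $b=(-1,-\theta)$. Both agents see the pair $\{1,-1\}$ whatever $\theta$ is. We would thus have $\theta\,\bE m_sm_t\ge1$ for both signs of $\theta$, which is impossible.

The classical mechanisms can also be combined. Let a firm consist of divisions $i$. The head of division $i$ chooses a level $a_i$ from a finite subset of $\mathbb{R}$. Its staff, who are successors of the head and mutually incomparable, choose the components of a vector $y_i$ in a product of compact intervals. Suppose that
\[
f=f_0(\theta,a)+\sum_if_i(\theta,a_i,y_i),
\]
where $f_0$ is supermodular in $a$, and $f_i$ is concave in $y_i$ and arbitrary in $a_i$. To merge two plans, let one coin tell all the heads to take the larger or the smaller level. If the two levels of a division differ, its staff follow the plan from which the chosen level came. Otherwise they average their decisions. This verifies (M), and Theorems 1--3 apply.

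\textbf{3. The value of information.} Multipliers can be read as conditionally fair transfers. By (\ref{KT}), a team that receives them never regrets its optimal program. This is the no-regret insurance of Evstigneev, Klein Haneveld and Mirman \cite{EKM}, discussed for concave teams in \cite{EVZ}.

The authors of \cite{EVZ} ask for a theory of the valuation of information in teams. Multipliers provide a bound that is computed agent by agent. Suppose that the $\cF_t$ are enlarged to $\sigma$-algebras $\mathcal{G}_t$ forming an information structure $\mathcal{J}$, possibly on an extension of $\Omega$. By (\ref{KT}), any program $x$ for $\mathcal{J}$ satisfies $F(x)\le v(\cI)-\sum_tEq_t(\omega,x^t)$. Therefore
\begin{equation}
v(\mathcal{J})-v(\cI)\le\sum_{t\in T}E\max_{a^t}\bigl\{-E(q_t(\cdot,a^t)\mid\mathcal{G}_t)\bigr\}.\label{value}
\end{equation}

Without (M), no price system for $\cI_0$ gives such a bound. Select $a$ or $b$ by a fair coin, and show each agent $t$ the $A^t$-part of the selected plan. Given $\cF_t$, this signal is independent of the original state. It is a non-communicating signal in the sense of Lehrer, Rosenberg and Shmaya \cite{LRS}. The right-hand side of (\ref{value}) is then zero for every price system, while the left-hand side is positive by (\ref{fail}).

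\textbf{4. Computational complexity.} Finite team problems are intractable in general; see Papadimitriou and Tsitsiklis \cite{PT}. For every ordering, (M) also marks the boundary of tractability.

\textbf{Theorem 5.} \textit{Let $\Theta$ and $A$ be finite and $f$ rational. Consider the problem of computing $v(\cI)$ for finite structures with rational probabilities. It is solvable in polynomial time if} (M) \textit{holds, and NP-hard otherwise.}

\textit{Proof.} Under (M), Theorem 1 and Lemma 1 express $v(\cI)$ as the value of a linear program of polynomial size.

For the other case we use the theorem of Thapper and \v{Z}ivn\'{y} \cite{TZ}. Let $\varphi(y,y')$ be a rational function on the square of a finite set. Their theorem says that maximizing non-negatively weighted sums of copies of $\varphi$ is NP-hard, unless some random commutative operation $\circ$ satisfies
\[
\bE\varphi(y_1\circ y_2,\,y_1'\circ y_2')\ge\tfrac12[\varphi(y_1,y_1')+\varphi(y_2,y_2')]
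\]
for all arguments. No such operation exists if $\varphi$ is symmetric and has no maximizer on the diagonal, as one sees by taking a maximizer and its transpose.

If (M) fails, we can take $p$ in (\ref{fail}) rational, so that $g$ in (\ref{g}) is rational. For a weighted directed graph $\Gamma$, with loops allowed, let $\val_b(\Gamma)$ be the maximum over $y$ of the weighted sum of $g(b,y(\zeta),y(\zeta'))$ over the edges $(\zeta,\zeta')$. Taking a random edge in (\ref{glue}) reduces the computation of $\max_b\val_b(\Gamma)$ to that of a team value.

Let $S(\Gamma)$ be the set of maximizing $b$, and let $\Gamma_0$ be a single edge with distinct ends. Choose $\Gamma_1$ with $S(\Gamma_1)\subseteq S(\Gamma_0)$ minimal under inclusion, and fix $b^*\in S(\Gamma_1)$. Given $\Gamma$, form its disjoint union with a copy of $\Gamma_1$ whose weights are multiplied by $L$. If $L$ is a large constant multiple of the total weight of $\Gamma$, the maximizing set of the union lies in $S(\Gamma_1)$. By minimality it equals $S(\Gamma_1)$. The maximum for the union is thus $L\val_{b^*}(\Gamma_1)+\val_{b^*}(\Gamma)$. Finally, computing $\val_{b^*}(\Gamma)$ is NP-hard, by (\ref{g}) and the theorem quoted above with $\varphi=g(b^*,\cdot,\cdot)$.\hfill$\square$

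Thus, unless $\mathrm{P}=\mathrm{NP}$, a finite rational payoff table is tractable on finite information structures exactly when it has optimal programs on all information structures.

\section{Appendix: Auxiliary facts from analysis}

Below, $X$ is a compact metric space, and $\Prob(X)$ is the space of its Borel probability measures with the weak topology.

\begin{itemize}
\item[\textbf{(FA1)}] Give the set of measurable maps $\lambda:\Omega\to\Prob(X)$ the weakest topology in which $E\int\psi(\omega,x)\lambda(\omega,dx)$ is continuous for every bounded $\psi$ that is measurable in $\omega$ and continuous in $x$. This set is convex, compact and Hausdorff. It is a weak$^*$ closed bounded subset of the dual of $L_1(\Omega;C(X))$; see \cite{CRV}.

\item[\textbf{(FA2)}] Let $K$ be a compact convex subset of a locally convex space and $Q$ a convex set. If $\varphi:K\times Q\to\mathbb{R}$ is affine in each variable and continuous in the first, then $\max_K\inf_Q\varphi=\inf_Q\max_K\varphi$; see Fan \cite{Fan}.

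\item[\textbf{(FA3)}] There is a Borel map $\psi:\Prob(X)\times[0,1]\to X$ such that $\psi(\mu,\cdot)$ has law $\mu$ under Lebesgue measure \cite[Lemma 3.22]{Kallenberg}.

\item[\textbf{(FA4)}] The Kantorovich distance $W(\mu,\nu)$ is the minimum of the mean distance over the couplings of $\mu$ and $\nu$. It metrizes $\Prob(X)$, and the empirical laws of independent samples from $\mu$ converge to $\mu$ a.s.\ \cite[Chapter 11]{Dudley}. Given a random vector with marginals $e_i$, and measures $\mu_i$, there is a jointly distributed vector with marginals $\mu_i$ and mean coordinate distances $W(e_i,\mu_i)$. It is obtained by applying to each coordinate the conditional law of an optimal coupling.

\item[\textbf{(FA5)}] Let $q^1,q^2,\dots$ be random elements of a compact convex subset of $C(X)$. Then there are non-random convex combinations of $q^k,q^{k+1},\dots$ that converge a.s.\ in norm as $k\to\infty$.
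\end{itemize}

To prove (FA5), take a dense sequence $x_j$ in $X$. The vectors $(2^{-j}q^k(x_j))_j$ are bounded in $L_2(\Omega;\ell_2)$. By Mazur's lemma, convex combinations of their tails converge in this space, and a subsequence converges a.s. On a compact subset of $C(X)$, convergence at all the points $x_j$ implies uniform convergence. In step 8 we apply this with $X$ the disjoint union of the spaces $A^t$.

\end{document}
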